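# A short proof of the spectral tail law for scale-free and classical random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorogovtsev, Goltsev, Mendes and Samukhin found, in an effective medium approximation, that the tail of the eigenvalue density $\rho(\lambda)$ of a locally tree-like network is fixed by its degree distribution $P(k)$ at $k=\lambda^2+O(1)$. We give a short proof that solves no self-consistency equation. For uncorrelated scale-free networks with any exponent $\gamma>2$, we obtain $\rho(\lambda)\simeq2|\lambda|P(\lambda^2)$ for the density averaged over any window of width $h$ with $1/|\lambda|\ll h\ll|\lambda|$. On windows of order $1/|\lambda|$ the law can fail. For uncorrelated networks with a regular, rapidly decreasing $P(k)$, such as the Poisson distribution, we prove the integrated law with a bounded shift of $k$. For correlated tree-like scale-free networks with $\gamma>2$, the integrated tail always has the predicted exponent. It also has the predicted constant if hubs send a vanishing fraction of their edges to other hubs.

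## I. INTRODUCTION

A few vertices of a real network often have far more connections than the rest, and these hubs leave a trace in the spectrum of the adjacency matrix. Power-law tails of the eigenvalue distribution have been observed in the Internet [1] and in scale-free models [2]. Classical random graphs have a much thinner tail [3,4].

Dorogovtsev, Goltsev, Mendes and Samukhin [5] described both cases by one formula, the main result of their paper:

$$\rho(\lambda)\simeq 2\,\frac{k_\lambda}{|\lambda|}\,P(k_\lambda),\qquad k_\lambda=\lambda^2+O(1).\tag{1}$$

For $P(k)\simeq P_0k^{-\gamma}$ it reads $\rho(\lambda)\simeq2P_0|\lambda|^{1-2\gamma}$. Their derivation turns a recursion on the tree into a nonlinear integral equation with a Bessel kernel. It then makes an effective medium ansatz, solves the resulting equation in a continuum approximation, and tests the ansatz on moments. Replica calculations give the same exponent [6].

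Rigorous work has mostly concerned the largest eigenvalues of finite graphs, which are compared with those of stars [7–9]. The closest results are those of Mihail and Papadimitriou [7], of Chung, Lu and Vu [8] for $\gamma>5/2$, and of Buc-d'Alché and Knowles [10], who prune the graph to a forest and couple it to random trees. These works treat eigenvalues that diverge with the size of the graph, so they do not determine the limiting density. The tail of a limiting spectrum has been obtained when the mean degree diverges [11]. We know of no earlier proof of Eq. (1) at finite mean degree.

Our proof of the power law rests on two observations. First, hubs carry half of the spectral weight at large $\lambda$, so all other vertices can be ignored at the price of a factor 2. Second, the contributions of hubs of successive degrees form a telescoping sum of angles. The first observation corresponds to the two equal terms noticed in Ref. [5]. The second is a discrete relative of Wegner's averaging over a random potential [12], with the degree in place of the potential. From the derivation in Ref. [5] we keep only the opening recursion, which is the Schur complement formula.

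Sections II and III contain the whole proof for uncorrelated scale-free graphs with $\gamma>2$. The density is averaged over windows of width $1/|\lambda|\ll h\ll|\lambda|$. Section IV proves the integrated form of Eq. (1) for uncorrelated graphs with a regular, rapidly decreasing $P(k)$. Section V treats the integrated tail of correlated scale-free graphs. Section VI shows that neither the averaging nor some regularity of $P(k)$ can be dropped.

## II. GENERAL APPROACH

We consider large random graphs in which the neighborhood of a uniformly chosen vertex converges in law to a random tree with root $o$. Let $k_v$ be the degree of $v$, and let $P$ be the law of $k_o$, with $0<\langle k\rangle<\infty$. A graph is *uncorrelated* if, in this tree, the vertices other than the root independently have $k$ children with probability

$$Q(k)=(k+1)P(k+1)/\langle k\rangle .$$

The configuration model and the Erdős–Rényi graph are of this kind [13].

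We use two standard facts about local limits [14,15].

(i) The adjacency operator $A$ of the tree is almost surely essentially self-adjoint on finitely supported vectors. If $\mu_o$ is its spectral measure at the basis vector $e_o$, then the mean eigenvalue distributions of the graphs converge weakly to $\mu=\mathbb E\mu_o$. This measure is what $\rho(\lambda)\,d\lambda$ denotes.

(ii) The mass transport principle holds:

$$\mathbb E\sum_vF(o,v)=\mathbb E\sum_vF(v,o).\tag{2}$$

Here $F$ is any isomorphism-invariant function of the tree and two vertices that is nonnegative or satisfies $\mathbb E\sum_v|F(o,v)|<\infty$.

A tree is bipartite, so $\mu_o$ is symmetric, and we take $\lambda>0$. Let $\nu_o$ and $\nu$ be the images of $\mu_o$ and $\mu$ under $x\mapsto x^2$. We write

$$t=\lambda^2,\qquad P(t)=P(\lfloor t\rfloor),\qquad \bar P(t)=\sum_{k\ge t}P(k).$$

The symbol $u\sim v$ denotes adjacency, and $\simeq$ means that the ratio tends to 1. Positive constants $c,C$ may change from line to line.

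*An inequality for forests.* Root each component of a forest and choose numbers $s_v>0$. If $u$ is a child of $v$, then $2|f_uf_v|\le s_u|f_u|^2+|f_v|^2/s_u$. Summing over edges gives the familiar bound

$$\sum_v\sum_{u\sim v}|f_uf_v|\le\sum_v\Big(s_v+\sum_{u\text{ child of }v}\frac1{s_u}\Big)|f_v|^2.\tag{3}$$

*Hubs carry half of the weight.* Fix $0<\varepsilon<1/2$ and call $v$ a *hub* if $k_v>\varepsilon^2t$. Put $\sigma_v=1$ on hubs and $\sigma_v=-1$ elsewhere. Write $u\approx v$ if $u\sim v$ and $\sigma_u=\sigma_v$, and let $k'_v$ be the degree of $v$ in the forest formed by these edges.

For a Borel set $I\subset[\lambda,\infty)$, let $R$ be the bounded operator obtained by applying $x^{-1/2}1_I(x)$ to $A$. Then

$$\mu_o(I)=\sum_{u\sim o}(R^2)_{ou},\qquad (R^2)_{oo}\le\mu_o(I)/\lambda .$$

Multiply the first identity by $\sigma_o$ and average. The edges joining a hub to a non-hub cancel by Eq. (2). To the remaining edges apply Eq. (2), then Eq. (3) with $s_v=\varepsilon\lambda$, and then Eq. (2) again:

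$$
\begin{aligned}
|\mathbb E\,\sigma_o\mu_o(I)|&\le\mathbb E\sum_v\sum_{u\approx o}|R_{vo}R_{vu}|=\mathbb E\sum_v\sum_{u\approx v}|R_{ov}R_{ou}|\\
&\le\mathbb E\sum_v\Big(\varepsilon\lambda+\frac{k'_v}{\varepsilon\lambda}\Big)R_{ov}^2=\mathbb E\Big(\varepsilon\lambda+\frac{k'_o}{\varepsilon\lambda}\Big)(R^2)_{oo}.
\end{aligned}
$$

For a non-hub, $k'_o\le\varepsilon^2t$. Hence, for every Borel set $J\subset[t,\infty)$,

$$\big|\nu(J)-2\,\mathbb E[\nu_o(J);\,o\text{ hub}]\big|\le2\varepsilon\,\nu(J)+\frac1{\varepsilon t}\,\mathbb E[k'_o\nu_o(J);\,o\text{ hub}].\tag{4}$$

This holds however small $J$ is, and with arbitrary correlations.

## III. TAIL BEHAVIOR OF UNCORRELATED SCALE-FREE GRAPHS

Let the graph be uncorrelated, with $P(k)=k^{-\gamma}\ell(k)$, where $\gamma>2$ and $\ell$ is slowly varying [16]. The basic example is $P(k)\simeq P_0k^{-\gamma}$.

Let $w=t+ib$ with $1\le b\le t$. To a rooted tree attach the number

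$$X=\int\frac{w}{w-s}\,\nu_o(ds),\qquad \operatorname{Im}X\le0,\quad |X|\le|w|/b.$$

If $z^2=w$ and $G=(z-A)^{-1}_{oo}$, then $X=zG$. For a root with $k$ branches, the Schur complement formula $G=1/(z-\sum_iG_i)$ becomes

$$X=\frac w{Z_k},\qquad Z_k=w-S_k,\qquad S_k=X_1+\dots+X_k.\tag{5}$$

The branches are independent and identically distributed, so $Z_k$ is a random walk in the half-plane $\operatorname{Im}Z\ge b$. Let $\nu_k$ be the mean of $\nu_o$ when the root has $k$ branches. Its Poisson integral at $w$ is

$$p_k=\frac1\pi\int\frac{b\,\nu_k(ds)}{(t-s)^2+b^2}=-\frac1\pi\,\mathbb E\operatorname{Im}\frac1{Z_k}\in[0,1].\tag{6}$$

The only information we need about the law of a step is that $m=\mathbb E|X_1-1|$ is small.

*The walk does not linger.* Suppose that $m\le1/4$. The maximal ergodic inequality gives

$$\Pr\Big(\sup_n\frac1n\sum_{i\le n}|X_i-1|>\frac12\Big)\le2m\le\frac12 .$$

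So each visit of $\operatorname{Re}S_k$ to an interval $[x,x+1/2)$ is the last one with conditional probability at least $1/2$. The mean number of visits is therefore at most 2. Summing over such intervals, for $p>1$ and $\operatorname{Im}\zeta\ge b$ we get

$$\sum_{k\ge0}\mathbb E|\zeta-S_k|^{-p}\le C_p\sum_{j\ge0}(b+j)^{-p}\le C_p\,b^{1-p}.\tag{7}$$

*The steps are close to 1.* Fix $0<2\alpha<\min(1,\gamma-2)$, so that $Q(k)\le Ck^{-1-2\alpha}$. Cut the branches at a finite depth. At depth zero, $X_1=1$ and $m=0$. By Eq. (5), adding one level replaces $m$ by

$$m'=\sum_kQ(k)\,\mathbb E|S_k/Z_k| .$$

Assume that $m\le1/4$. Let $\tau$ be the first $k$ for which $k\ge t/4$ or $\sum_{i\le k}|X_i-1|\ge t/4$.

For $k<\tau$ we have $|Z_k|\ge t/2$. Since $\mathbb E|S_k|\le2k$, these terms contribute at most $\sum_{k<t/4}4kQ(k)/t\le Ct^{-2\alpha}$.

For $k\ge\tau$ use $|S_k/Z_k|\le1+2t/|Z_k|$ and restart the walk at time $\tau$. Apply Hölder's inequality and Eq. (7) with $p=1/(1-\alpha)$. Given the walk up to $\tau$, these terms contribute at most

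$$C\tau^{-2\alpha}+Ct\,b^{-\alpha}\Big(\sum_{k\ge\tau}Q(k)^{1/\alpha}\Big)^{\alpha}\le Ct\,b^{-\alpha}\tau^{-1-\alpha},$$

where we used $\tau,b\le t$. Markov's inequality gives $\Pr(\tau\le n)\le4mn/t$ for $n<t/4$. Summation by parts then gives $\mathbb E\tau^{-1-\alpha}\le C(m/t+t^{-1-\alpha})$. Altogether,

$$m'\le Ct^{-\alpha}+Cb^{-\alpha}m .$$

For large $b$ we have $Cb^{-\alpha}\le1/2$ and $2Ct^{-\alpha}\le1/4$, so the bound $m\le2Ct^{-\alpha}$ passes from each depth to the next. Removing the root is a bounded perturbation, so the branches are essentially self-adjoint. The truncated values of $X_1$ therefore converge, boundedly, to the true one. Thus, for large $b$,

$$m\le Ct^{-\alpha}.\tag{8}$$

*The sum over degrees telescopes.* For complex $u\ne1$,

$$|\arg(1-u)+\operatorname{Im}u|\le C\min(|u|,|u|^2).$$

Take $u=X_{k+1}/Z_k$, so that $1-u=Z_{k+1}/Z_k$. Use the quadratic bound if $|X_{k+1}|\le2$ and the linear one otherwise. This gives

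$$\Big|\arg Z_{k+1}-\arg Z_k+\operatorname{Im}\frac1{Z_k}\Big|\le C\,\frac{|X_{k+1}-1|}{|Z_k|}+\frac C{|Z_k|^2}.$$

Now let $b\to\infty$ with $b=o(t)$, and fix $M>\gamma/(\gamma-2)$. Average and sum over $k<n$, where $n\le t^M$. By Hölder's inequality and Eq. (7), $\sum_{k<n}\mathbb E|Z_k|^{-1}\le C_\eta n^\eta$ for every $\eta>0$. Since $X_{k+1}$ is independent of $Z_k$, Eqs. (7) and (8) bound the total error by $C(t^{-\alpha/2}+1/b)$. Also $\arg Z_0\to0$. Therefore

$$\sum_{k<n}p_k=\frac1\pi\,\mathbb E\arg Z_n+o(1).\tag{9}$$

We have $\mathbb E|Z_n-(t-n)|\le b+mn=o(t+n)$. For fixed $\delta>0$, the right-hand side of Eq. (9) thus tends to 0 if $n\le(1-\delta)t$, and to 1 if $n\ge(1+\delta)t$. In other words, the numbers $p_k$ with $k<t^M$ have total mass $1+o(1)$, concentrated at $k\simeq t$.

For $j=0,1$, the weights $(k/t)^jP(k)/P(t)$ are bounded on $k>\varepsilon^2t$ and tend to 1 when $k\simeq t$. Moreover, $\sum_{k\ge t^M}kP(k)=o(P(t))$. It follows that

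$$\sum_{k>\varepsilon^2t}(k/t)^jP(k)\,p_k\simeq P(t),\qquad j=0,1.\tag{10}$$

*The density of eigenvalues.* Let $J=[t,t+L]$ with $L\to\infty$ and $L=o(t)$. Consider the measures

$$U\mapsto\frac1{LP(t)}\sum_{k>\varepsilon^2t}(k/t)^jP(k)\,\nu_k(t+LU).$$

Equation (10) holds equally at $w=t+L\zeta$ for any fixed $\zeta$ in the upper half-plane. It says that the Poisson integrals of these measures tend to 1 at every $\zeta$. By compactness and uniqueness in the Herglotz representation, the measures converge vaguely to Lebesgue measure. Taking $U=[0,1]$,

$$\sum_{k>\varepsilon^2t}(k/t)^jP(k)\,\nu_k(J)\simeq LP(t),\qquad j=0,1.\tag{11}$$

The case $j=0$ is the main term in Eq. (4), and the case $j=1$ controls the error. Indeed, for a hub of degree $k$, the number $k'_o$ is binomial with $k$ trials and success probability $q\to0$. So for large $t$,

$$\Pr(k'_o>\varepsilon^2k)\le2^kq^{\varepsilon^2k}\le2^{-k}.$$

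The last term of Eq. (4) is therefore at most $(\varepsilon+o(1))LP(t)$. Letting $t\to\infty$ and then $\varepsilon\to0$ gives $\nu(J)\simeq2LP(t)$.

Finally, $\mu([\lambda,\lambda+h])=\nu(J)/2$ for $L=2\lambda h+h^2$. We conclude that

$$\boxed{\ \frac{\mu([\lambda,\lambda+h])}{h}\simeq2\lambda P(\lambda^2)\quad\text{whenever }\lambda h\to\infty\text{ and }h/\lambda\to0.\ }\tag{12}$$

This is Eq. (1) for every $\gamma>2$, since $P(\lambda^2+O(1))\simeq P(\lambda^2)$. For $P(k)\simeq P_0k^{-\gamma}$, the right-hand side is asymptotic to $2P_0\lambda^{1-2\gamma}$.

## IV. RAPIDLY DECREASING DEGREE DISTRIBUTIONS

When $P(k)$ falls rapidly, the content of Eq. (1) is that the shift $k_\lambda-\lambda^2$ is bounded. Let the graph be uncorrelated. Write $P(k)=e^{-\Lambda(k)}$ and $r_k=\Lambda(k+1)-\Lambda(k)$, and assume that for large $k$

$$\ln k\ll\Lambda(k)\le Ck\ln k,\qquad 0\le r_k\le C\,\frac{\Lambda(k)}k,\qquad\frac{\Lambda(k)}k\le C(1+r_k).\tag{13}$$

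This covers Poisson, exponential, stretched exponential and lognormal tails, and power laws with an exponential cutoff. The assumptions imply that $\Lambda(k)$ is comparable to $\Lambda(t)$ for $t/10\le k\le t$. Since $P$ is eventually nonincreasing and $\sum_kkP(k)^{1/3}<\infty$, they also give

$$q_n:=\sum_{k\ge n}kP(k)\le CP(n)^{2/3}.$$

*Lower bound.* Call a vertex of degree at least $n$ *lonely* if no other such vertex lies within distance 3. In a finite graph, the stars of lonely vertices are disjoint, and no edge joins two of them. By interlacing, there are at least as many eigenvalues in $[\sqrt n,\infty)$ as lonely vertices.

A root of degree $k$ has on average at most $Ckq_n$ other vertices of degree at least $n$ within distance 3. Passing to the limit, for large $n$ we get

$$\mu([\sqrt n,\infty))\ge\bar P(n)-Cq_n^2\ge\bar P(n+1).\tag{14}$$

*Deleting vertices.* Let $W$ be a set of vertices defined without reference to the root. Suppose that the left-hand side of Eq. (3) is at most $\lambda\|f\|^2$ whenever $f$ vanishes on $W$. Then

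$$\mu((\lambda,\infty))\le\Pr(o\in W).\tag{15}$$

This is the usual dimension count, as in Ref. [17]. Let $\Pi$ be the spectral projection of $A$ on $(\lambda,\lambda']$. No nonzero vector in its range vanishes on $W$. The polar decomposition of $1_W\Pi$ therefore gives an operator $U$ with $U^*U=\Pi$ and $UU^*\le1_W$. Apply Eq. (2) to $|U_{uv}|^2$ and let $\lambda'\to\infty$.

To choose $W$, we run the recursion (5) at real $w=t$ with a cap, in the spirit of eigenvalue location on finite trees [18]. Let $t$ be a large integer and $B$ an integer constant. On directed edges define

$$X_{u\to v}=g\Big(\sum_{y\sim u,\ y\ne v}X_{y\to u}\Big),\qquad g(S)=\frac t{\max(t-S,B)},$$

as the increasing limit of the iteration started from 1. Thus $1\le X\le t/B$. Let $W$ consist of the vertices $v$ with $\sum_{u\sim v}X_{u\to v}>t-B$.

For $v\notin W$ put $s_v=(t-\sum_uX_{u\to v})/\lambda$, where the sum runs over the children of $v$ in the whole tree. A child $u\notin W$ then has $1/s_u=X_{u\to v}/\lambda$. On the forest that remains after deleting $W$, every bracket in Eq. (3) is at most $\lambda$. So Eq. (15) applies.

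*Upper bound.* Let $S_k$ now be a sum of $k$ independent capped variables $X$. Put $\theta=a\Lambda(t)/t$, with the constant $a$ so large that

$$P(n-j)\le e^{\theta j}P(n)\qquad(t/2\le n\le t,\ \ 0\le j\le n).\tag{16}$$

For $j\le n/2$ this follows from the bound on $r_k$. For $j>n/2$ it follows from $P(n-j)\le1$.

Suppose that $\mathbb Ee^{\theta X}\le e^{2\theta}$ at some stage of the iteration, as is true at the start. For $S\le t/2$ we have $g(S)\le1+2S/t$, and Jensen's inequality gives $\mathbb Ee^{2\theta S_k/t}\le e^{4\theta k/t}$. For $k\le t/8$, Markov's inequality gives $\Pr(S_k>t/2)\le e^{-\theta t/4}$. The next iterate $X'$ therefore satisfies

$$\mathbb Ee^{\theta(X'-1)}\le\sum_{k\le t/8}Q(k)e^{4\theta k/t}+e^{\theta t/B}\big(e^{-\theta t/4}+Cq_{\lfloor t/8\rfloor}\big)\le1+\frac{C\theta}t.\tag{17}$$

For the sum we used $e^x\le1+xe^x$, the finiteness of all moments of $Q$, and the bound $e^{4\theta k/t}\le(k+2)^C$, which holds because $\theta\le C\ln t$. The other term is at most $e^{-c\Lambda(t)}\le\theta/t$ once $B$ is a large enough constant.

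Equation (17) restores the hypothesis, so it holds at every stage and in the limit. Thus $V=S_t-t$ obeys $\mathbb Ee^{\theta V}\le e^{C\theta}$.

Put $n=t-B$. Since $X\ge1$, a root of degree $n-j$ lies in $W$ with probability at most $\Pr(V\ge j)$. By Eq. (16),

$$
\begin{aligned}
\Pr(o\in W)-\bar P(n)&\le P(n)\sum_{j\ge1}e^{\theta j}\Pr(V\ge j)\\
&\le P(n)\,\frac{\mathbb Ee^{\theta V}-1}{1-e^{-\theta}}\le Ce^{C\theta}P(n).
\end{aligned}
$$

By Eq. (13), $r_k\ge\max(0,c\theta-1)$ for $t/2\le k\le t$. The last expression is therefore at most $P(n-1)+\dots+P(n-C')$ for a constant $C'$. Together with Eqs. (14) and (15), this gives, for all large $\lambda$,

$$\boxed{\ \bar P(\lambda^2+C)\le\mu((\lambda,\infty))\le\bar P(\lambda^2-C).\ }\tag{18}$$

This is Eq. (1) integrated, with $k_\lambda=\lambda^2+O(1)$. Subtracting its values at two points gives the mass of a window, with each end displaced by $O(1)$ in $k$. In particular, if also $P(k+1)/P(k)\to1$, then

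$$\mu([\lambda,\lambda+h])\simeq\int_\lambda^{\lambda+h}2xP(x^2)\,dx\qquad(\lambda\to\infty,\ \lambda h\to\infty).$$

For the Erdős–Rényi graph, Stirling's formula shows that the mean density on $[\lambda,\lambda+C'/\lambda]$, with $C'$ a large constant, is

$$\lambda^{-2(\lambda^2+O(1))}\exp\big[(1+\ln\langle k\rangle)\lambda^2\big],$$

as predicted in Refs. [3–5].

## V. TAIL BEHAVIOR OF CORRELATED GRAPHS

Let $P$ be as in Sec. III, but allow any limiting tree of Sec. II. No recursion is needed here. We use Karamata's theorem [16], by which $\sum_{k>K}kP(k)$ and $\int_K^\infty\bar P(s)\,ds$ are both of order $K\bar P(K)$.

*The exponent.* Take $W=\{v:k_v>t/4\}$ and $s_v=\lambda/2$. Equations (3) and (15) give $\nu((t,\infty))\le2\bar P(t/4)$.

In the other direction, $\int s\,\nu_o(ds)=k_o$, so Jensen's inequality gives

$$\int_t^\infty\nu((s,\infty))\,ds\ge\mathbb E(k_o-t)_+\ge t\bar P(2t).$$

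By the upper bound, the range $s>Mt$ contributes at most $t\bar P(2t)/2$ if $M$ is a large constant. The remaining range contributes at most $Mt\,\nu((t,\infty))$. Hence, with arbitrary correlations and for large $\lambda$,

$$c\,\bar P(\lambda^2)\le\mu((\lambda,\infty))\le\bar P(\lambda^2/4).\tag{19}$$

Both sides are $\lambda^{2-2\gamma+o(1)}$, which corresponds to the density exponent $2\gamma-1$.

*The constant.* Let $n_K$ be the number of neighbors of $o$ with degree above $K$. Assume that hubs send a vanishing fraction of their edges to other hubs:

$$\mathbb E[n_K;\,k_o>K]=o\big(\mathbb E[k_o;\,k_o>K]\big)\qquad(K\to\infty).\tag{20}$$

Uncorrelated graphs have this property. Put $K=\delta t$ with $\delta<\varepsilon^2$. At a hub of degree $k$, consider the star vectors

$$f_\pm=e_o\pm k^{-1/2}\sum_{u\sim o,\ k_u\le K}e_u .$$

Computing the entries at distances 0, 1 and 2 from $o$ gives

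$$\|(A\mp\sqrt k)f_\pm\|^2\le n_K^2/k+n_K+K\le2n_K+K.$$

Since $e_o=(f_++f_-)/2$ and $\big||x|-\sqrt k\big|\le|x\mp\sqrt k|$, it follows that

$$\int\big(|x|-\sqrt k\big)^2\mu_o(dx)\le2n_K+\delta t .$$

Average over the event that $o$ is a hub. By Eq. (20), and because $\delta$ is arbitrary, the left-hand side contributes $o(t\bar P(t))$. Chebyshev's inequality shows that, for each $\eta>0$, hubs give mean weight $o(\bar P(t))$ to the set $\big||x|-\sqrt{k_o}\big|>\eta\lambda$. Consequently,

$$\mathbb E[\nu_o((t,\infty));\,o\text{ hub}]\simeq\bar P(t).$$

Now take $J=(t,\infty)$ in Eq. (4). Its last term is $o(\bar P(t))$ by Eq. (20). Letting $\varepsilon\to0$, we obtain the integrated form of Eq. (1):

$$\mu((\lambda,\infty))\simeq\bar P(\lambda^2).\tag{21}$$

## VI. ANALYSIS OF THE ASSUMPTIONS

*Averaging of the density.* If $P(1)>0$, isolated stars give $\mu$ an atom at $\sqrt k$ whenever $P(k)>0$. So Eq. (1) cannot in general be read pointwise.

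Even windows of order $1/\lambda$ can be too narrow, because each degree produces its own peak, as in the single defect approximation [4]. Take an uncorrelated scale-free graph with $\gamma>5$, so that $Q$ has a finite third moment, and let $\kappa$ be the mean of $Q$. Given $k_o=k$, let $D_j$ be the set of vertices at distance $j$ from $o$, and put $f=e_o+k^{-1}1_{D_2}$. The only nonzero entries of $(A^2-k-\kappa)f$ are

- $|D_2|/k-\kappa$ at the root;
- $(k_u+k_v-2-\kappa)/k$ at a vertex $u\in D_2$ with parent $v$;
- $1/k$ on $D_4$.

Both this vector and $f-e_o$ have mean squared norm $O(1/k)$. Hence $\nu_k([k+\kappa-\delta,k+\kappa+\delta])\to1$ for every $\delta>0$, and $\nu$ gives this interval mass at least $(1-o(1))P(k)$. The smooth law would give $4\delta P(k)$, which is too small for $\delta<1/4$. The condition $\lambda h\to\infty$ in Eq. (12) therefore cannot be replaced by $\liminf\lambda h>0$.

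*Regularity of $P(k)$.* The continuum approximation of Ref. [5] presupposes a smooth degree distribution, and some such assumption is necessary. Let an uncorrelated graph have degrees $k_1<k_2<\dots$ only, with $k_{j+1}>10k_j$. Arbitrarily deep $k_j$-regular neighborhoods occur with positive probability, and their spectral measures approach that of the regular tree. So for large $j$, the measure $\nu$ charges $(2k_j,3k_j)$, although $P$ vanishes on $(k_j,10k_j)$.

*Strong correlations.* Suppose that edges join only vertices of equal degree. The tree is then $k$-regular with probability $P(k)$. Its spectral measure, scaled by $\sqrt k$, lies in $[-2,2]$ and tends to the law of a semicircular variable $\xi$. Consequently,

$$\mu((\lambda,\infty))\simeq\tfrac12\,\mathbb E|\xi|^{2\gamma-2}\,\bar P(\lambda^2).$$

For $\gamma=4$ the prefactor is $5/2$. Thus Eq. (21) can fail without condition (20).

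## VII. CONCLUSIONS

The power-law tail of Ref. [5] follows from a cancellation across the edges between hubs and other vertices, together with a telescoping sum over the degree of a hub. The distribution of the Green function never has to be found. For uncorrelated scale-free graphs with $\gamma>2$, this proves the law on all windows $1/\lambda\ll h\ll\lambda$, and the lower limit cannot be removed in general.

For uncorrelated graphs satisfying Eq. (13), interlacing gives the law with a bounded shift of the degree. For correlated scale-free graphs our results concern only the integrated tail. Its exponent is universal, and its constant is the predicted one under condition (20).
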